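# The Price of Clustering in Coded Distributed Computing with Pre-set Data Placement and Function Assignment

Claude

*Autonomous unpublished manuscript*

**Abstract.** For distributed computing with pre-set data placement and Reduce function assignment, the schemes of Wang and Wu serve each cluster of nodes separately and are measured against a lower bound of Yu *et al.* On heterogeneous systems a gap remains. We ask how much of this gap can be removed by coding across clusters. If every cluster that carries data has at most $s$ nodes, we prove that the gap of the best cluster-wise scheme can be reduced by a factor of at most $4s^2$, regardless of the number of nodes. This holds for all zero-error, non-interactive schemes, including nonlinear ones. For linear schemes the factor is at most $s^2-s+1$. For every $s\ge4$, we give a system on which a linear scheme gains the factor $s^2-3s+3$. Hence the worst-case gain is $\Theta(s^2)$ in general and $s^2-O(s)$ for linear schemes. As an application, we find in closed form when the bound of Yu *et al.* is asymptotically tight under independent random placement and assignment.

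## I. Introduction

In MapReduce-type systems, computing nodes exchange intermediate values (IVs) during a Shuffle phase, which often dominates the execution time. Coded distributed computing reduces this traffic by turning repeated Map computations into multicast opportunities [2]. Extensions to heterogeneous systems usually design the data placement together with the shuffle [4]–[6].

Wang and Wu [1] studied systems in which neither the placement nor the function assignment can be designed. They sort the IVs by *cluster*, the set of nodes that hold or request an IV. Their One-shot and Few-shot Coded Transmission schemes (OSCT and FSCT) then serve one cluster at a time. Under their deficit and feasible conditions, FSCT meets the lower bound of Yu *et al.* [3].

When these conditions fail, even the best cluster-wise scheme may stay above the bound. Either the bound is loose, or something is lost by separating the clusters. A system with $K$ nodes has up to $\binom Ks$ overlapping clusters of size $s$, so one might expect their imbalances to cancel as $K$ grows. We show that the possible cancellation is limited by the cluster size alone, and we determine its order.

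### A. Main Contributions

Throughout, schemes are zero-error and non-interactive, as in [1], [3].

- We prove a new lower bound for arbitrary pre-set systems. Let $\Delta_{\mathcal S}$ be the cost of serving cluster $\mathcal S$ alone, minus its share of the bound in [3]. Every scheme exceeds that bound by at least $\sum_{\mathcal S}\Delta_{\mathcal S}/(4|\mathcal S|^2)$.
- For linear schemes, we replace $4|\mathcal S|^2$ by $|\mathcal S|^2-|\mathcal S|+1$.
- We construct systems showing that the first denominator has the optimal order and the second has the optimal leading term.
- For nodes that choose files and functions independently at random, we reduce asymptotic tightness of the bound in [3] to $K-2$ explicit inequalities.

### B. Comparison with Omniscience and Stability Results

Serving one cluster is an instance of communication for omniscience, also called cooperative data exchange. Its optimal rate is known [8]–[10] and can be computed in polynomial time [11]. Clusters with $\Delta_{\mathcal S}=0$ correspond to the Type $\mathcal S$ sources of [12]. Our subject is a code that serves many overlapping instances jointly.

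Our converse needs a stability result for Shearer's inequality. Ellis *et al.* [13] and Jakhar *et al.* [14] use the gap in that inequality to bound the dependence of one coordinate on the others. Summing such estimates over all clusters would introduce a dependence on $K$. We instead control a random half of the clusters at once, by adapting Razborov's induction on random functions for submodular complexity measures [15].

For linear schemes, we round an almost invariant subspace to an invariant one, a problem studied in [16]. We use the standard fact that the largest minimizer of an invariant submodular function is invariant.

Section II formulates the problem, and Section III gives a toy example. Section IV states the results, which are proved in Sections V–VII and the appendices. Section VIII concludes the paper.

**Notations:** $[n]=\{1,\dots,n\}$ and $X_{<k}=(X_1,\dots,X_{k-1})$. Sans-serif letters denote families of node sets. $\mathsf E_s$ is the family of $s$-subsets of $[K]$, and $\mathsf F_s=\mathsf E_2\cup\dots\cup\mathsf E_s$, with $\mathsf F_1=\emptyset$.

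## II. Problem Formulation

There are $K$ nodes, $N$ files and $Q$ Reduce functions. Node $k$ maps the files in $\mathcal M_k$ and computes the functions in $\mathcal W_k$. These sets are pre-set, and every file is mapped somewhere. Node $k$ *holds* the $V$-bit IV $v_{q,n}$ if $n\in\mathcal M_k$. It *requests* $v_{q,n}$ if $q\in\mathcal W_k$ and $n\notin\mathcal M_k$.

In a *scheme*, each node $k$ broadcasts one fixed-length message $X_k$, which is a function of the IVs it holds. Every node must recover its requested IVs, for all values of the IVs. The load $L$ is the total number of broadcast bits divided by $QNV$, and $L^*$ is the infimum of $L$ over all schemes and all $V$.

A scheme is *linear* if its messages are $\mathbb F_2$-linear in the IVs. This includes linear coding over any $\mathbb F_{2^m}$. We write $L^*_{\rm lin}$ for the infimum over linear schemes.

**Definition 1 (Cluster and Imbalance).** The cluster of a requested IV is the set of nodes that hold or request it. For $\emptyset\neq\mathcal C\subseteq\mathcal S$, let $d_{\mathcal S}(\mathcal C)$ be the number of IVs of cluster $\mathcal S$ that no node of $\mathcal C$ holds. For $|\mathcal S|\ge2$, define

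$$
b_{\mathcal S}=\frac{\sum_{k\in\mathcal S}d_{\mathcal S}(\{k\})}{|\mathcal S|-1},\qquad
R_{\mathcal S}=\max_{\mathcal P}\frac{\sum_{\mathcal C\in\mathcal P}d_{\mathcal S}(\mathcal C)}{|\mathcal P|-1},\tag{1}
$$

where $\mathcal P$ ranges over partitions of $\mathcal S$ into at least two blocks. The *imbalance* of $\mathcal S$ is $\Delta_{\mathcal S}=R_{\mathcal S}-b_{\mathcal S}\ge0$. We put $L_{\rm lb}=\frac1{QN}\sum_{\mathcal S}b_{\mathcal S}$.

The IVs of cluster $\mathcal S$ are the $(z,\mathcal S)$-mapped IVs of [1], taken over all rounds $z<|\mathcal S|$.

**Definition 2 (Price of Clustering).** A scheme is *cluster-wise* if it encodes and decodes the IVs of each cluster separately. Let $L_{\rm cl}$ be the infimum of the loads of such schemes. The *price of clustering* $\kappa(s)$ is the smallest constant such that

$$
L_{\rm cl}-L_{\rm lb}\le\kappa(s)\,(L^*-L_{\rm lb})
$$

for all systems, with any number of nodes, in which every requested IV has a cluster of size at most $s$. Replacing $L^*$ by $L^*_{\rm lin}$ defines $\kappa_{\rm lin}(s)$.

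Both OSCT and FSCT are cluster-wise. If each file is mapped at most $r_{\max}$ times and each function is computed at most $q_{\max}$ times, one may take $s=r_{\max}+q_{\max}$.

## III. A Toy Example

Let $K=Q=4$, $N=3$ and $\mathcal W_k=\{k\}$. File 1 is mapped by Nodes 1 and 4. Files 2 and 3 are mapped by Nodes 2, 3 and 4.

| Cluster | IVs | $b_{\mathcal S}$ | $R_{\mathcal S}$ |
|---|---|---|---|
| $\{1,2,4\}$ | $v_{2,1}$ | $1/2$ | $1$ |
| $\{1,3,4\}$ | $v_{3,1}$ | $1/2$ | $1$ |
| $\{1,2,3,4\}$ | $v_{1,2},v_{1,3}$ | $2/3$ | $2$ |

Thus $QNL_{\rm lb}=5/3$, while a cluster-wise scheme needs four transmissions. Across clusters, Node 4 can send $v_{2,1}\oplus v_{1,2}$ and $v_{3,1}\oplus v_{1,3}$. This is optimal because Node 1 requests two IVs.

The gap falls from $7/3$ to $1/3$, so $\kappa_{\rm lin}(4)\ge7$. Theorem 2 below shows that $\kappa_{\rm lin}(4)\le13$.

## IV. Main Results

We first recall two known results.

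**Lemma 1 ([3, Lemma 1]).** $L^*\ge L_{\rm lb}$.

This is the bound used in [1], since an IV with $t$ holders and $d$ requesters contributes $d/(t+d-1)$ to $\sum_{\mathcal S}b_{\mathcal S}$.

**Lemma 2 ([8]–[10]).** Suppose that every node of $\mathcal S$ must learn all IVs of cluster $\mathcal S$, and that IVs may be split. The minimum total broadcast length, in units of one IV, is $R_{\mathcal S}$. It is attained by a linear code over a sufficiently large field.

Consequently,

$$
L_{\rm cl}=L_{\rm lb}+\frac1{QN}\sum_{\mathcal S}\Delta_{\mathcal S}.\tag{2}
$$

### A. New Lower Bounds

**Theorem 1.** For every pre-set data placement and Reduce function assignment,

$$
L^*\ge L_{\rm lb}+\frac1{QN}\sum_{\mathcal S}\frac{\Delta_{\mathcal S}}{4|\mathcal S|^2}.
$$

**Theorem 2.** For every pre-set data placement and Reduce function assignment,

$$
L^*_{\rm lin}\ge L_{\rm lb}+\frac1{QN}\sum_{\mathcal S}\frac{\Delta_{\mathcal S}}{|\mathcal S|^2-|\mathcal S|+1}.
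$$

The proofs are given in Sections V and VI.

**Remark 1.** The proofs do not use the indexing of IVs by files and functions. Both theorems therefore hold for the general data exchange problem of [7], which includes device-to-device delivery from uncoded caches and decentralized data shuffling.

### B. The Price of Clustering

**Theorem 3.** For every $s\ge4$, there is a system with $K=Q=s$ and $\mathcal W_k=\{k\}$ for which $L_{\rm cl}>L_{\rm lb}$ and

$$
L_{\rm cl}-L_{\rm lb}\ge(s^2-3s+3)(L^*_{\rm lin}-L_{\rm lb}).
$$

The construction is given in Section VII. Together with (2), the three theorems give the following.

**Corollary 1.** For every $s\ge4$,

$$
s^2-3s+3\le\kappa_{\rm lin}(s)\le s^2-s+1,\qquad \kappa_{\rm lin}(s)\le\kappa(s)\le4s^2 .
$$

**Remark 2.** At most $QN$ clusters carry data, and each $R_{\mathcal S}$ is computable in polynomial time [11]. Hence $L^*-L_{\rm lb}$ can be approximated within a factor of $4s^2$ in time polynomial in $K$, $N$ and $Q$.

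### C. Consequences for FSCT and Random Placement

The case of zero gap gives a converse to [1, Theorem 4].

**Corollary 2.** $L^*=L_{\rm lb}$ if and only if $\Delta_{\mathcal S}=0$ for all $\mathcal S$. If all files are mapped equally often, this holds if and only if the deficit and feasible conditions of [1] hold for every node in every cluster.

*Proof:* See Appendix B. ∎

**Corollary 3.** Fix $K\ge3$ and $m_k,\omega_k\in(0,1)$. Let Node $k$ choose each file with probability $m_k$ and each function with probability $\omega_k$, all independently. Discard the files and functions that no node chooses. Put

$$
p_k=\frac{m_k}{m_k+(1-m_k)\omega_k},
$$

and label the nodes so that $p_1\ge\dots\ge p_K$. As $N,Q\to\infty$, the gap $L^*-L_{\rm lb}$ tends to zero in probability if

$$
1+(j-1)p_K\ge\frac{p_1+\dots+p_j}{1-\prod_{k\le j}(1-p_k)},\qquad j=2,\dots,K-1.\tag{3}
$$

Otherwise it exceeds a positive constant with probability tending to one.

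*Proof:* See Appendix C. ∎

**Remark 3.** The experiment in [1] has four nodes, with mapping loads $\frac12\pm\delta$ (two nodes each) and $\omega_k=1-m_k$. Under the independent sampling of Corollary 3, condition (3) becomes

$$
\delta\le\frac{2^{1/3}-1}{2(2^{1/3}+1)}\approx0.0575 .
$$

For any larger bias, no scheme approaches $L_{\rm lb}$.

### D. Comparison with Previous Works

Krishnan *et al.* [7] derived Lemma 1 for general data exchange. For unicast index coding, they determined when its centralized version equals the generalized independence number bound. Theorem 1 strictly improves Lemma 1 on every system where Lemma 1 is not tight.

Woolsey *et al.* [5] use lower bounds based on orderings of the nodes to certify their designs. Such bounds can be stronger than Theorem 1 on individual systems, including the toy example. To our knowledge, no earlier bound was shown to recover a fraction of $L_{\rm cl}-L_{\rm lb}$ that is independent of the number of nodes.

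## V. Converse for Arbitrary Schemes (Proof of Theorem 1)

We first split the excess load of a scheme into nonnegative terms indexed by cluster size. We then bound the total imbalance at each size by these terms.

### A. Preliminaries

Fix a scheme with load $L$. Set the unrequested IVs to zero, let the others be independent and uniform, and measure entropy in units of $V$ bits. Then $X=(X_1,\dots,X_K)$ satisfies $H(X)\le QNL$.

Let $U_{\mathsf F}$ be the set of IVs whose cluster lies in the family $\mathsf F$. Among these, let $Z_{k,\mathsf F}$ be those that Node $k$ holds, and $Y_{k,\mathsf F}$ those that it holds or requests. Thus $Y_{k,\mathsf F}$ consists of all IVs of the clusters in $\mathsf F$ that contain $k$. We write $\mathcal S$ for the family $\{\mathcal S\}$, and omit the family when it contains all clusters. Then $X_k$ is a function of $Z_k$, and $Y_k$ is a function of $(X,Z_k)$.

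Let $A,B,G$ be disjoint sets of IVs and $\Xi$ any random variable. Independence gives

$$
I(\Xi;A|G)\le I(\Xi;A|B,G).\tag{4}
$$

If every IV lies in at most $t$ of the sets $A_i\subseteq A$, the chain rule and (4) give Shearer's inequality in the form

$$
\sum_iI(\Xi;A_i|G)\le t\,I(\Xi;A|G).\tag{5}
$$

We write $H_{\mathsf F}$ and $I_{\mathsf F}$ for quantities conditioned on all IVs *outside* $U_{\mathsf F}$. Define

$$
\eta(\mathsf F)=\sum_kI_{\mathsf F}(X;Z_k)-H_{\mathsf F}(X),\qquad D(\mathsf F)=\sum_{\mathcal S\in\mathsf F}(|\mathcal S|-1)b_{\mathcal S}.
$$

The number $D(\mathsf F)$ counts the requests for IVs in $U_{\mathsf F}$.

Since $X_k$ is a function of $Z_k$, the term $I_{\mathsf F}(X;Z_k)$ is at least $I_{\mathsf F}(X_{<k};Z_k)+H_{\mathsf F}(X_k|X_{<k})$. It also equals $H_{\mathsf F}(X_k)+I_{\mathsf F}(X;Z_k|X_k)$. Summing over $k$ gives

$$
\eta(\mathsf F)\ge\sum_kI_{\mathsf F}(X_{<k};Z_k),\qquad \eta(\mathsf F)\ge\sum_kI_{\mathsf F}(X;Z_k|X_k).\tag{6}
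$$

Decodability gives $I_{\mathsf F}(X;Y_k|Z_k)=H_{\mathsf F}(Y_k|Z_k)$, and hence

$$
\sum_kI_{\mathsf F}(X;Y_k)=\eta(\mathsf F)+H_{\mathsf F}(X)+D(\mathsf F).\tag{7}
$$

### B. Decomposition of the Excess Load

Let $b^{(s)}$, $R^{(s)}$ and $\Delta^{(s)}$ be the sums of $b_{\mathcal S}$, $R_{\mathcal S}$ and $\Delta_{\mathcal S}$ over $\mathsf E_s$. Put $\gamma_s=\eta(\mathsf F_s)\ge0$, so that $\gamma_1=0$.

For $\mathsf B\subseteq\mathsf E_s$ and $\mathsf F=\mathsf F_{s-1}\cup\mathsf B$, let

$$
y(\mathsf B)=I_{\mathsf F}(X;U_{\mathsf B})=H_{\mathsf F}(X)-H_{\mathsf F_{s-1}}(X).
$$

By the chain rule and (4),

$$
I_{\mathsf F}(X;Y_k)\le I_{\mathsf F}(X;Y_{k,\mathsf B})+I_{\mathsf F_{s-1}}(X;Y_k).
$$

Summing over $k$ and applying (7) to both families yields

$$
\eta(\mathsf F)\le\gamma_{s-1}+\sum_kI_{\mathsf F}(X;Y_{k,\mathsf B})-y(\mathsf B)-D(\mathsf B).\tag{8}
$$

Let $x_s=y(\mathsf E_s)$, so that $\sum_{s=2}^Kx_s=H(X)$. Let

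$$
\tau_s=sx_s-\sum_kI_{\mathsf F_s}(X;Y_{k,\mathsf E_s})\ge0
$$

be the gap in (5), and define $\epsilon_s$ by

$$
(s-1)(x_s-b^{(s)})=\epsilon_s+\gamma_s-\gamma_{s-1}.\tag{9}
$$

Inequality (8) with $\mathsf B=\mathsf E_s$ says that $\epsilon_s\ge\tau_s$. Dividing (9) by $s-1$ and summing over $s$, we obtain

$$
QN(L-L_{\rm lb})\ge\sum_{s=2}^K\left(\frac{\epsilon_s}{s-1}+\frac{\gamma_s}{s(s-1)}\right).\tag{10}
$$

### C. Separating the Clusters of One Size

The next lemma is the reason why $K$ does not appear in the result.

**Lemma 3.** Let $\rho$ be a submodular function on the subfamilies of $\mathsf E_s$, with $\rho(\emptyset)=0$. For a uniformly random $\mathsf A\subseteq\mathsf E_s$,

$$
\mathbb E\rho(\mathsf A)-\tfrac12\rho(\mathsf E_s)\le\sum_{k=1}^K\rho(\{\mathcal S\in\mathsf E_s:k\in\mathcal S\})-s\rho(\mathsf E_s).
$$

*Proof:* See Appendix A. ∎

**Lemma 4.** $R^{(s)}\le x_s+2\gamma_{s-1}+2\gamma_s+4(s+1)\tau_s$.

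*Proof:* Here $H$ and $I$ stand for $H_{\mathsf F_s}$ and $I_{\mathsf F_s}$. Choose $\mathsf A\subseteq\mathsf E_s$ uniformly at random, and put $\mathsf B=\mathsf E_s\setminus\mathsf A$ and

$$
y=y(\mathsf B)=x_s-I(X;U_{\mathsf A}).
$$

All information quantities are evaluated for fixed $\mathsf A$, and $\mathbb E$ averages over $\mathsf A$. By (4), the function $\rho(\mathsf A)=-I(X;U_{\mathsf A})$ is submodular. Lemma 3 therefore gives

$$
\mathbb Ey\le x_s/2+\tau_s.\tag{11}
$$

*1) One cluster.* For $\mathcal S\in\mathsf E_s$ and $k\in\mathcal S$, put $G=U_{\mathsf A\setminus\{\mathcal S\}}$ and

$$
\begin{aligned}
u_{\mathcal S}&=I(X;U_{\mathcal S}|G),& e_{k,\mathcal S}&=H(U_{\mathcal S}|X,Z_{k,\mathcal S},G),\\
t_{k,\mathcal S}&=I(X_k;Z_{k,\mathcal S}|G),& o_{k,\mathcal S}&=I(X_{<k};Z_{k,\mathcal S}|G).
\end{aligned}
$$

For $\emptyset\ne\mathcal C\subseteq\mathcal S$, let $Z=\bigcup_{k\in\mathcal C}Z_{k,\mathcal S}$. Then

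$$
d_{\mathcal S}(\mathcal C)=H(U_{\mathcal S}|Z,G)=u_{\mathcal S}-I(X;Z|G)+H(U_{\mathcal S}|X,Z,G).
$$

The last term is at most $\sum_{k\in\mathcal C}e_{k,\mathcal S}$. By the chain rule,

$$
I(X;Z|G)\ge\sum_{k\in\mathcal C}I(X_k;Z_{k,\mathcal S}|X_{<k},G)\ge\sum_{k\in\mathcal C}(t_{k,\mathcal S}-o_{k,\mathcal S}).
$$

Hence

$$
d_{\mathcal S}(\mathcal C)\le u_{\mathcal S}+\sum_{k\in\mathcal C}(e_{k,\mathcal S}-t_{k,\mathcal S}+o_{k,\mathcal S}).
$$

Let $\zeta$ be the right side for $\mathcal C=\mathcal S$. Then $\zeta\ge d_{\mathcal S}(\mathcal S)=0$. Summing over the blocks of a partition $\mathcal P$ bounds the ratio in (1) by $u_{\mathcal S}+\zeta/(|\mathcal P|-1)\le u_{\mathcal S}+\zeta$. Therefore

$$
R_{\mathcal S}\le\Big(2u_{\mathcal S}+\sum_{k\in\mathcal S}o_{k,\mathcal S}\Big)+\sum_{k\in\mathcal S}(e_{k,\mathcal S}-t_{k,\mathcal S}).\tag{12}
$$

*2) The first term, summed over $\mathsf B$.* For $\mathcal S\in\mathsf B$ we have $G=U_{\mathsf A}$. The conditioning is then that of $I_{\mathsf F}$, with $\mathsf F=\mathsf F_{s-1}\cup\mathsf B$. By (5) with $t=1$ and the first bound in (6),

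$$
\sum_{\mathcal S\in\mathsf B}\Big(2u_{\mathcal S}+\sum_{k\in\mathcal S}o_{k,\mathcal S}\Big)\le2y+\eta(\mathsf F)\le(s+1)y+\gamma_{s-1}-D(\mathsf B).\tag{13}
$$

The last step uses (8), and (5) with $t=s$.

*3) The second term, summed over $\mathsf A$.* Fix $k$ and sum over the clusters of $\mathsf A$ that contain $k$. The chain rule and (4) give

$$
\sum_{\mathcal S}e_{k,\mathcal S}\le H(Y_{k,\mathsf A}|X,Z_{k,\mathsf A}),\qquad \sum_{\mathcal S}t_{k,\mathcal S}\ge I(X_k;Z_{k,\mathsf A}).
$$

The difference of the two right sides equals

$$
H(Y_{k,\mathsf A}|Z_{k,\mathsf A})-I(X;Y_{k,\mathsf A})+I(X;Z_{k,\mathsf A}|X_k).
$$

Now sum over $k$. The first terms add up to $D(\mathsf A)$. The third terms add up to at most $\gamma_s$, by the second bound in (6). For the middle terms, (4) and (5) give

$$
\sum_kI(X;Y_{k,\mathsf A})\ge\sum_k\big[I(X;Y_{k,\mathsf E_s})-I(X;Y_{k,\mathsf B}|U_{\mathsf A})\big]\ge sx_s-\tau_s-sy.
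$$

Thus

$$
\sum_{\mathcal S\in\mathsf A}\sum_{k\in\mathcal S}(e_{k,\mathcal S}-t_{k,\mathcal S})\le D(\mathsf A)+sy-sx_s+\tau_s+\gamma_s.\tag{14}
$$

*4) Averaging.* The terms in (12) depend only on $\mathsf A\setminus\{\mathcal S\}$, which is independent of the event $\mathcal S\in\mathsf A$. Restricting their sum to $\mathsf A$, or to $\mathsf B$, therefore halves its expectation. Also $\mathbb ED(\mathsf A)=\mathbb ED(\mathsf B)$. Adding the expectations of (13) and (14) gives

$$
\tfrac12R^{(s)}\le(2s+1)\,\mathbb Ey-sx_s+\tau_s+\gamma_{s-1}+\gamma_s.
$$

Substituting (11) proves the lemma. ∎

### D. Overall Lower Bound

Lemma 4, equation (9) and $\tau_s\le\epsilon_s$ give

$$
\Delta^{(s)}\le2\gamma_{s-1}+\frac{2s-1}{s-1}\gamma_s+\frac{4s^2-3}{s-1}\epsilon_s.
$$

Divide by $4s^2$ and sum over $s$. The coefficient of $\epsilon_s$ is at most $1/(s-1)$. The coefficient of $\gamma_s$ is at most

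$$
\frac1{4s^2}\Big(\frac{2s-1}{s-1}+2\Big)=\frac{4s-3}{4s^2(s-1)}\le\frac1{s(s-1)}.
$$

Comparison with (10) proves Theorem 1. ∎

## VI. Converse for Linear Schemes (Proof of Theorem 2)

For a linear scheme, we improve Lemma 4 to

$$
R^{(s)}\le x_s+\gamma_{s-1}+s\tau_s.\tag{15}
$$

### A. A Cost for Subspaces

Identify each set of IVs with the space of linear forms in its bits, and divide all dimensions by $V$. Extend scalars to a finite field $\mathbb F\supsetneq\mathbb F_2$, which changes no dimension.

Let $\bar C$ be the span of the transmitted forms after the IVs of clusters larger than $s$ are set to zero. Then $I_{\mathsf F_s}(X;A)=\dim(\bar C\cap A)$ for every set of IVs $A\subseteq U_{\mathsf F_s}$.

In this section, abbreviate $U=U_{\mathsf E_s}$, $Z_k=Z_{k,\mathsf E_s}$ and $Y_k=Y_{k,\mathsf E_s}$. The space $C=\bar C\cap U$ satisfies

$$
\dim C=x_s,\qquad \sum_k\dim(C\cap Y_k)=sx_s-\tau_s.\tag{16}
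$$

For a subspace $T\subseteq U$, define

$$
\Gamma(T)=2\dim T-\dim\sum_k(T\cap Z_k)+\sum_ke_k(T),
$$

where

$$
e_k(T)=\dim\frac{Y_k}{Z_k+(T\cap Y_k)}=\dim\frac{Y_k}{Z_k}-\dim(T\cap Y_k)+\dim(T\cap Z_k).\tag{17}
$$

The sum map $\bigoplus_k(\bar C\cap Z_{k,\mathsf F_s})\to\bar C$ is onto, since each transmitted form is known to its sender. Its kernel therefore has dimension $\gamma_s$. Restricting this map to $\bigoplus_k(C\cap Z_k)$ shows that

$$
\sum_k\dim(C\cap Z_k)-\dim\sum_k(C\cap Z_k)\le\gamma_s.
$$

By (16), (17), (9) and $\tau_s\le\epsilon_s$, we obtain

$$
\Gamma(C)\le2x_s+(s-1)b^{(s)}-sx_s+\tau_s+\gamma_s\le x_s+\gamma_{s-1}.\tag{18}
$$

Call $T$ *split* if $T=\bigoplus_{\mathcal S}T_{\mathcal S}$ with $T_{\mathcal S}\subseteq U_{\mathcal S}$. Put

$$
d^+=\dim\frac{T+C}{C},\qquad d^-=\dim\frac{T+C}{T}.
$$

**Lemma 5.** If $T$ is split, then $R^{(s)}\le\Gamma(T)\le\Gamma(C)+2d^++(s-2)d^-$.

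*Proof:* Fix $\mathcal S$ and a partition $\mathcal P$ of it. For a block $\mathcal C$, let $Z_{\mathcal C}=\sum_{k\in\mathcal C}Z_{k,\mathcal S}$. Then

$$
d_{\mathcal S}(\mathcal C)=\dim T_{\mathcal S}-\dim(T_{\mathcal S}\cap Z_{\mathcal C})+\dim\frac{U_{\mathcal S}}{T_{\mathcal S}+Z_{\mathcal C}}.
$$

The sum over blocks is at most $(|\mathcal P|-1)\dim T_{\mathcal S}+\zeta_{\mathcal S}$, where

$$
\zeta_{\mathcal S}=\dim T_{\mathcal S}-\dim\sum_{k\in\mathcal S}(T_{\mathcal S}\cap Z_{k,\mathcal S})+\sum_{k\in\mathcal S}\dim\frac{U_{\mathcal S}}{T_{\mathcal S}+Z_{k,\mathcal S}}\ge0.
$$

Hence $R_{\mathcal S}\le\dim T_{\mathcal S}+\zeta_{\mathcal S}$. Summing over $\mathcal S$ gives the first inequality.

For the second, put $C_0=C\cap T$. Let $\alpha_k$ be the codimension of $C_0\cap Z_k$ in $C\cap Z_k$, and $\beta_k$ that of $C_0\cap Y_k$ in $C\cap Y_k$. Then

$$
\dim\sum_k(T\cap Z_k)\ge\dim\sum_k(C\cap Z_k)-\sum_k\alpha_k.
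$$

By (17), $e_k(T)\le e_k(C_0)=e_k(C)+\beta_k-\alpha_k$. The $\alpha_k$ cancel, leaving

$$
\Gamma(T)-\Gamma(C)\le2(d^+-d^-)+\sum_k\beta_k.
$$

In $U/T=\bigoplus_{\mathcal S}U_{\mathcal S}/T_{\mathcal S}$, the image of $C$ has dimension $d^-$. The image of $C\cap Y_k$ has dimension $\beta_k$ and is supported on the clusters containing $k$. Viewing the summands as spaces of forms in independent uniform vectors, (5) gives $\sum_k\beta_k\le sd^-$. ∎

### B. Rounding to a Split Subspace

For $\lambda\in(\mathbb F^\times)^K$, let $g_\lambda$ multiply each $U_{\mathcal S}$ by $\prod_{k\in\mathcal S}\lambda_k$. These maps form a group.

**Lemma 6.** If the $\lambda_k$ are distinct, then $\dim(C+g_\lambda C)\le x_s+\tau_s$.

*Proof:* For $(c_k)\in\bigoplus_k(C\cap Y_k)$, put $\mu_j=\sum_k\lambda_k^jc_k\in C$. Let $M$ be the subspace on which $\mu_1=\dots=\mu_{s-1}=0$. By (16),

$$
\dim M\ge sx_s-\tau_s-(s-1)x_s=x_s-\tau_s.
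$$

The component $c_{k,\mathcal S}$ of $c_k$ in $U_{\mathcal S}$ vanishes unless $k\in\mathcal S$. For each $\mathcal S$, expand the identity

$$
\sum_{k\in\mathcal S}\prod_{i\in\mathcal S}(\lambda_k-\lambda_i)\,c_{k,\mathcal S}=0
$$

in powers of $\lambda_k$. On $M$ this gives $\mu_s=\pm g_\lambda\mu_0$, so $\mu_s\in C\cap g_\lambda C$.

If also $\mu_s=0$, then $\mu_0=\dots=\mu_{s-1}=0$. In each cluster this is a nonsingular Vandermonde system, so all $c_k$ vanish. Hence $M$ embeds in $C\cap g_\lambda C$, which proves the claim. ∎

With $\lambda$ uniformly random, define for subspaces $T\subseteq U$

$$
f(T)=s\,\mathbb E\dim(T+g_\lambda C)-(s-2)\dim T-2x_s.
$$

This function is invariant under the group and satisfies $f(T+T')+f(T\cap T')\le f(T)+f(T')$. Its minimizers are therefore closed under sums, and the largest minimizer $T$ is invariant under every $g_\lambda$.

Take $\lambda$ with a single entry $\lambda_k\ne1$. Then $(g_\lambda-1)/(\lambda_k-1)$ is the coordinate projection onto $Y_k$, and it preserves $T$. The product of these projections over $k\in\mathcal S$ is the projection onto $U_{\mathcal S}$. Thus $T$ is split.

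By invariance, minimality and Lemma 6,

$$
2d^++(s-2)d^-=f(T)\le f(C)\le s\tau_s+sx_s\frac{\binom K2}{|\mathbb F|-1}.
$$

The last term accounts for those $\lambda$ that have a repeated entry. Combining this with Lemma 5 and (18), and letting $|\mathbb F|\to\infty$, proves (15).

### C. Overall Lower Bound

By (15), (9) and $\tau_s\le\epsilon_s$,

$$
\Delta^{(s)}\le\frac{(s-2)\gamma_{s-1}+\gamma_s+(s^2-s+1)\epsilon_s}{s-1}.
$$

Divide by $s^2-s+1$ and sum over $s$. The coefficient of $\epsilon_s$ is $1/(s-1)$. The coefficient of $\gamma_s$, multiplied by $s(s-1)$, is at most

$$
\frac{s}{s^2-s+1}+\frac{(s-1)^2}{s^2+s+1}=1-\frac{2s(s-1)^2}{(s^2-s+1)(s^2+s+1)}\le1.
$$

Comparison with (10) proves Theorem 2. ∎

## VII. Cross-Cluster Transmission (Proof of Theorem 3)

The scheme ignores one holder of an IV in order to serve that IV in a smaller cluster. This idea also appears in [6], [17].

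Suppose that $|\mathcal S|\ge3$ and every IV of cluster $\mathcal S$ has one requester. Then only singleton blocks contribute to (1), so

$$
R_{\mathcal S}=\max\Big\{b_{\mathcal S},\ \max_{k\in\mathcal S}d_{\mathcal S}(\{k\})\Big\}.\tag{19}
$$

Let $K=Q=s$ and $\mathcal W_k=\{k\}$. For each pair of nodes other than $\{2,3\}$, take $s-4$ files that are missing at exactly that pair. For the pair $\{2,3\}$, take $s-3$ such files. Add two files that are missing only at Node 1. For $s=4$, this is the toy example.

By (19), the clusters have the following imbalances.

- Cluster $[s]$ has two IVs, both requested by Node 1. Thus $R=2$ and $\Delta=2-\frac2{s-1}$.
- In each of $[s]\setminus\{2\}$ and $[s]\setminus\{3\}$, one node other than Node 1 requests $s-3$ IVs, and the others request $s-4$. The total is $(s-2)(s-3)-1$, so $R=s-3$ and $\Delta=\frac1{s-2}$.
- In every other cluster, all nodes request equally many IVs, so $\Delta=0$.

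Hence

$$
QN(L_{\rm cl}-L_{\rm lb})=2+\frac2{(s-1)(s-2)}.
$$

Now serve one IV of cluster $[s]$ within $[s]\setminus\{2\}$, and the other within $[s]\setminus\{3\}$. Each of these clusters then has $(s-2)(s-3)$ requests, with at most $s-3$ per node. By (19) and Lemma 2, a linear code still serves it at cost $s-3$. This saves two transmissions, so

$$
QN(L^*_{\rm lin}-L_{\rm lb})\le\frac2{(s-1)(s-2)}.
$$

The ratio of the two right sides is $(s-1)(s-2)+1=s^2-3s+3$. ∎

## VIII. Conclusion

For zero-error, non-interactive shuffling with clusters of size at most $s$, coding across clusters reduces the gap to the bound of Yu *et al.* by a worst-case factor of $\Theta(s^2)$, independently of the number of nodes. For linear schemes the factor is $s^2-O(s)$. For nonlinear schemes, our upper and lower estimates of the leading constant differ by a factor of four. We also do not know whether Theorem 1 extends to interactive shuffling.

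## Appendix A: Proof of Lemma 3

Write $\rho(\mathsf B|\mathsf P)=\rho(\mathsf B\cup\mathsf P)-\rho(\mathsf P)$. For an ordered partition $\pi=(\mathsf B_1,\mathsf B_2,\dots)$ of $\mathsf E_s$, with empty blocks allowed, and a random family $\mathsf A$, put

$$
\Phi(\pi,\mathsf A)=\sum_i\mathbb E\,\rho(\mathsf A\cap\mathsf B_i\,|\,\mathsf B_1\cup\dots\cup\mathsf B_{i-1}).
$$

Let $\mathsf B,\mathsf B'$ be consecutive blocks, and let $\mathsf P$ be the union of the earlier blocks. Merging $\mathsf B$ and $\mathsf B'$ changes $\Phi$ by

$$
\mathbb E\big[\rho(\mathsf A\cap\mathsf B'\,|\,\mathsf P\cup(\mathsf A\cap\mathsf B))-\rho(\mathsf A\cap\mathsf B'\,|\,\mathsf P\cup\mathsf B)\big].
$$

By submodularity, this change is nonnegative. It can only grow if we drop $\mathsf A\cap\mathsf B$ from the first condition and then enlarge $\mathsf A\cap\mathsf B'$ to $\mathsf B'$. The change is therefore at most

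$$
\rho(\mathsf B'|\mathsf P)-\rho(\mathsf B'|\mathsf P\cup\mathsf B).\tag{20}
$$

For $0\le k\le K$, toss an independent fair coin for each subset of $[k]$. Let $\mathsf A_k$ contain $\mathcal S$ when the coin of $\mathcal S\cap[k]$ shows heads. Let $\pi_k$ group the clusters by $|\mathcal S\cap[k]|$, in decreasing order. Define

$$
\Phi_k=\Phi(\pi_k,\mathsf A_k),\qquad \Psi_k=\sum_{j\ge1}\rho(\{\mathcal S:|\mathcal S\cap[k]|\ge j\}).
$$

Then $\Phi_0+\Psi_0=\frac12\rho(\mathsf E_s)$. Since $\mathsf A_K$ is uniform and $\pi_K$ has one nonempty block, $\Phi_K+\Psi_K=\mathbb E\rho(\mathsf A)+s\rho(\mathsf E_s)$. It suffices to show that step $k$ increases $\Phi+\Psi$ by at most $\rho(\{\mathcal S:k\in\mathcal S\})$.

Split the clusters with $|\mathcal S\cap[k-1]|=j$ into $\mathsf B_j^+$, those containing $k$, and $\mathsf B_j^-$, the others. Consider the ordered partition

$$
\pi'=(\dots,\mathsf B_{j+1}^+,\mathsf B_{j+1}^-,\mathsf B_j^+,\mathsf B_j^-,\dots).
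$$

On each of its blocks, $\mathsf A_{k-1}$ and $\mathsf A_k$ have the same distribution. Merging the pairs $(\mathsf B_j^+,\mathsf B_j^-)$ gives $\pi_{k-1}$. Thus

$$
\Phi(\pi',\mathsf A_k)=\Phi(\pi',\mathsf A_{k-1})\le\Phi_{k-1}.
$$

Merging the pairs $(\mathsf B_{j+1}^-,\mathsf B_j^+)$ instead gives $\pi_k$. Let $\mathsf P_j$ be the union of the blocks before $\mathsf B_j^+$. By (20),

$$
\Phi_k-\Phi_{k-1}\le\sum_{j\ge0}\big[\rho(\mathsf B_j^+|\mathsf P_j\setminus\mathsf B_{j+1}^-)-\rho(\mathsf B_j^+|\mathsf P_j)\big].
$$

The subtracted terms sum to $\Psi_k-\Psi_{k-1}$. Since $\mathsf P_j\setminus\mathsf B_{j+1}^-$ contains $\bigcup_{i>j}\mathsf B_i^+$, the other terms sum to at most

$$
\rho\Big(\bigcup_j\mathsf B_j^+\Big)=\rho(\{\mathcal S:k\in\mathcal S\}).\qquad∎
$$

## Appendix B: Proof of Corollary 2

The first statement follows from Theorem 1 and (2). Sufficiency of the deficit and feasible conditions is [1, Theorem 4].

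For necessity, let every file be mapped $r$ times, so that only round $z=r$ carries data. The FSCT parameter of [1] then equals

$$
n_{k,r}^{\mathcal S}=(|\mathcal S|-1)\big(b_{\mathcal S}-d_{\mathcal S}(\{k\})\big).
$$

Suppose $\Delta_{\mathcal S}=0$ and $\emptyset\ne\mathcal J\subsetneq\mathcal S$. Applying (1) to the partition formed by $\mathcal S\setminus\mathcal J$ and the singletons of $\mathcal J$ gives

$$
\sum_{k\in\mathcal J}n_{k,r}^{\mathcal S}\ge(|\mathcal S|-1)\,d_{\mathcal S}(\mathcal S\setminus\mathcal J).\tag{21}
$$

Taking $|\mathcal J|=1$ gives the deficit condition $n_{k,r}^{\mathcal S}\ge0$.

The feasible condition for Node $i$ is a transportation problem. Node $k\neq i$ has supply $n_{k,r}^{\mathcal S}$, and each IV requested by $i$ needs $|\mathcal S|-1$ units from its holders. Any collection of these IVs whose holders together form $\mathcal J$ has total demand at most the right side of (21). Hall's theorem gives a solution. ∎

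## Appendix C: Proof of Corollary 3

Put $h(\mathcal C)=1-\prod_{k\in\mathcal C}(1-p_k)$. By the law of large numbers, the fraction of IVs with cluster $\mathcal S$ and holder set $\emptyset\ne\mathcal S_1\subsetneq\mathcal S$ converges to

$$
c_{\mathcal S}\prod_{k\in\mathcal S_1}p_k\prod_{k\in\mathcal S\setminus\mathcal S_1}(1-p_k),
$$

for a constant $c_{\mathcal S}>0$. Hence $d_{\mathcal S}(\mathcal C)/(QN)\to c_{\mathcal S}\big(h(\mathcal S)-h(\mathcal C)\big)$.

For $|\mathcal C|\ge2$, let

$$
J(\mathcal C)=\frac{\sum_{k\in\mathcal C}p_k-h(\mathcal C)}{|\mathcal C|-1}.
$$

Substitution in (1) gives

$$
\frac{\Delta_{\mathcal S}}{QN}\to c_{\mathcal S}\max_{\mathcal P}\frac1{|\mathcal P|-1}\sum_{\mathcal C\in\mathcal P:\,|\mathcal C|\ge2}(|\mathcal C|-1)\big(J(\mathcal C)-J(\mathcal S)\big).
$$

All these limits vanish if and only if $J$ is nondecreasing under inclusion. For $i\notin\mathcal C$,

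$$
|\mathcal C|\big(J(\mathcal C\cup\{i\})-J(\mathcal C)\big)=p_ih(\mathcal C)-J(\mathcal C).\tag{22}
$$

This is nonnegative exactly when

$$
1+(|\mathcal C|-1)p_i\ge\frac{\sum_{k\in\mathcal C}p_k}{h(\mathcal C)}.
$$

The right side is nondecreasing in each $p_k$. Indeed, with $\mathcal C'=\mathcal C\setminus\{k\}$, its derivative has the sign of

$$
\prod_{l\in\mathcal C'}(1-p_l)^{-1}-1-\sum_{l\in\mathcal C'}p_l\ge0.
$$

For $|\mathcal C|=j$, the most restrictive choice is therefore $\mathcal C=[j]$ and $i=K$, which is (3). Theorem 1 and (2) now give the corollary.

In Remark 3, $p_1=p_2$ and $p_3=p_4$. The condition for $j=2$ is $1/p_4-1\le2(1/p_1-1)$, that is, $\big(\frac{1+2\delta}{1-2\delta}\big)^3\le2$. When it holds, (22) gives $J([3])\le p_4h([2])\le p_4h([3])$, which is the condition for $j=3$. ∎
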